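# Directed gene regulatory networks from one snapshot of counts in a dynamic Poisson log-normal model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson log-normal (PLN) model describes single-cell counts through a latent Gaussian vector, whose precision matrix gives an undirected gene network. We study a dynamic version. The log transcription rates form a stationary Ornstein–Uhlenbeck process with independent noise for each gene, and transcripts live for exponential times with known means. All genes are observed and library sizes are known. As the lifetimes tend to zero one obtains the PLN model, in which the drift matrix is not identifiable. We prove that for all positive lifetimes, equal or not, the bivariate distributions of the counts at a single time determine the drift matrix. This holds for every stable drift, including networks with feedback, and needs no sparsity or genericity assumption. Under a boundedness condition, with lifetimes and library sizes of constant order, $O(\log p)$ cells suffice to estimate the drift of $p$ genes to any fixed entrywise accuracy. Under the same condition, with lifetimes of a common small order $h$, library sizes $s\le1$ and edges of strength at least $\theta$, the minimax sample size for recovering the directed network is of order $\log p/(\theta^2h^4s^3)$. An estimator based on third moments attains it.

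## 1 Introduction

Single-cell RNA sequencing measures the joint variation of many genes across cells, and a main use of such data is to infer regulatory networks. The Poisson log-normal (PLN) model (Aitchison and Ho, 1989) separates this variation into a latent Gaussian layer and a Poisson counting layer. Chiquet et al. (2019) estimated the latent precision matrix by variational inference. Xiao et al. (2021) estimated the latent covariance from logarithms of second factorial moments, and proved that the resulting precision estimator, PLNet, is sign consistent in high dimensions; see also Xiao et al. (2022). These methods return an undirected graph. They do not say which gene regulates which, and since sequencing destroys a cell, one cannot follow it over time to find out.

There is a well-known obstruction: different dynamics can have the same stationary distribution (Weinreb et al., 2018). For linear Gaussian dynamics, a snapshot reveals only the solution of a Lyapunov equation (Varando and Hansen, 2020). Positive results therefore need further structure. Dettling et al. (2023) identify the drift when the noise covariance is known and the graph is given and has no two-cycles. Schwank and Drton (2026) treat nonlinear drifts on a known acyclic graph, and Salehkaleybar (2026) uses interventions. The closest result is that of Recke and Hansen (2026). They replace Brownian noise by non-Gaussian Lévy noise and use higher cumulants to identify the drift of a connected network up to scale, outside an exceptional algebraic set.

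We keep the Gaussian dynamics and use the fact that the transcripts in a cell were made at different times. That finite lifetimes leave temporal information in a snapshot was shown by Joly-Smith et al. (2021), who derived inequalities for pairs of engineered reporters with unequal lifetimes. Log-normal Ornstein–Uhlenbeck rates are an established description of extrinsic noise (Shahrezaei et al., 2008), and transcripts driven by a random rate have mixed Poisson counts (Dattani and Barahona, 2017). Combining these two ingredients gives a model whose short-lifetime limit is the PLN model.

In this article we show that positive lifetimes remove the obstruction completely in this model. With known lifetimes and library sizes and independent noise across genes, the counts determine every stable drift matrix. There is no exceptional set. The lifetimes may all be equal, in which case second moments cannot distinguish a network from its time reversal. Only pairs of genes are used, and under a boundedness condition this leads to a sample size logarithmic in the number of genes. For short lifetimes of a common order we give a moment estimator and a matching lower bound.

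The identifiability proof writes a mixed moment of high order as the partition function of two clusters of attracting particles, whose positions are the ages of the transcripts. Varying the two orders moves the clusters relative to each other, and this probes the latent covariance at nonzero lags.

## 2 Model

### 2.1 The dynamic PLN model

In each cell, the log transcription rates $Z(t)\in\mathbb R^p$, $p\ge2$, form the stationary solution of
$$dZ(t)=-B\{Z(t)-\mu\}\,dt+(2Q)^{1/2}dW(t).\tag{1}$$
Here $W$ is a standard Brownian motion, $Q=\mathrm{diag}(q_1,\dots,q_p)$ with $q_j>0$, and $B$ is stable, meaning that its eigenvalues have positive real parts. The network has an edge $l\to j$ if $B_{jl}\ne0$ and $l\ne j$. The parameters $\mu$, $B$ and $Q$ are unknown.

Transcripts of gene $j$ are produced at rate $\gamma_je^{Z_j(t)}$ and live for independent exponential times with known mean $h_j=1/\gamma_j$. Given $Z$, the number present at time zero is Poisson with mean
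$$X_j=\int_0^\infty\gamma_je^{-\gamma_jt}e^{Z_j(-t)}\,dt.$$
For $n$ independent cells with known library sizes $S_i>0$, we observe
$$\mathbf Y_i\mid\mathbf X_i\sim\prod_{j=1}^p\mathrm{Poisson}(S_iX_{ij}).\tag{2}$$

Let $\Sigma=[\sigma_{jl}]$ be the covariance of $Z(0)$, and put $\Theta=\Sigma^{-1}$ and $A=B\Sigma$. The Lyapunov equation is $A+A^T=2Q$, so $A_{jj}=q_j$ and $A_{jl}=-A_{lj}$ for $j\ne l$. As the lifetimes tend to zero, (2) becomes the PLN model with precision matrix $\Theta$. In that limit all drifts $(Q+\Omega)\Theta$ with $\Omega^T=-\Omega$ give the same distribution.

Write $\rho_{jl}(t)=\mathrm{Cov}\{Z_j(t),Z_l(0)\}$. For $t\ge0$ we have $\rho_{jl}(t)=\rho_{lj}(-t)=(e^{-Bt}\Sigma)_{jl}$. Hence
$$\sigma_{jl}=\rho_{jl}(0),\qquad A_{jl}=-\rho_{jl}'(0+),\qquad B=A\Sigma^{-1}.\tag{3}$$
For $j\ne l$, the function $\rho_{jl}$ is continuously differentiable at zero because $A_{jl}=-A_{lj}$.

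### 2.2 Moment based estimators

Let $\alpha_j=EX_j=\exp(\mu_j+\sigma_{jj}/2)$. For indices $j_1,\dots,j_k$, possibly repeated, the Gaussian moment generating function gives
$$E\prod_a\frac{X_{j_a}}{\alpha_{j_a}}=E\exp\Big\{\sum_{a<b}\rho_{j_aj_b}(T_b-T_a)\Big\},\tag{4}$$
where the ages $T_a$ are independent exponential variables with means $h_{j_a}$. Write $(y)_k=y(y-1)\cdots(y-k+1)$. For $j\ne l$, the statistic $(Y_{ij})_k(Y_{il})_m/S_i^{k+m}$ is unbiased for $EX_j^kX_l^m$. We estimate each such moment by the median of its sample means over blocks of cells (see Lugosi and Mendelson, 2019).

For a matrix $M$, let $\|M\|_\infty=\max_{j,l}|M_{jl}|$ and $\|M\|_{1,\infty}=\max_j\sum_l|M_{jl}|$. Given estimates $(\Sigma^\circ,A^\circ)$, we estimate the drift by
$$B^\circ\in\arg\min\{\|M\Sigma^\circ-A^\circ\|_\infty:\ \|M\|_{1,\infty}\le L\},\tag{5}$$
where $L$ is the constant in Condition 1 below. As in Cai et al. (2011), this splits into $p$ linear programs.

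**General lifetimes.** For each pair of genes, we match the estimated moments up to an order $R$ to a finite table of candidate covariance functions. We read off $\Sigma$ and $A$ from (3) and apply (5). The result is denoted by $\check B$. The order and the table do not depend on $p$ and are specified in the proof of Theorem 2.

**Short lifetimes.** Here third moments suffice. Allowing $j=l$, define
$$\kappa_{jl}=\log\frac{EX_jX_l}{\alpha_j\alpha_l},\qquad \kappa_{jjl}=\log\frac{EX_j^2X_l}{\alpha_j^2\alpha_l}-\kappa_{jj}-2\kappa_{jl},$$
and let $\hat\kappa$ denote the plug-in estimates. In the PLN model $\kappa_{jl}=\sigma_{jl}$, which is the identity behind PLNet, and $\kappa_{jjl}=0$. Møller et al. (1998) used the analogue of the second identity to check log Gaussian Cox models.

Put $f_{jl}=\rho_{jl}-\sigma_{jl}$. By (4), $\kappa_{jl}=\sigma_{jl}+\mathcal K_{jl}(f)$ and $\kappa_{jjl}=\mathcal K_{jjl}(f)$. Here, with ages $T_1,T_2,T_3$ for the indices $(j_1,j_2,j_3)=(j,j,l)$ and $V_{ab}=f_{j_aj_b}(T_b-T_a)$,
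$$\mathcal K_{jl}(f)=\log Ee^{V_{13}},\qquad\mathcal K_{jjl}(f)=\log Ee^{V_{12}+V_{13}+V_{23}}-\sum_{a<b}\log Ee^{V_{ab}}.$$
For short lifetimes, the leading terms of $\mathcal K_{jjj}$ and $\mathcal K_{jjl}$ are
$$\mathcal L_{jjj}(A)=h_j^2A_{jj}^2,\qquad\mathcal L_{jjl}(A)=h_l^2A_{jl}^2-h_j^2A_{jj}A_{jl}\quad(j\ne l).\tag{6}$$
We invert (6) and remove the higher-order terms by iteration, starting from $\Sigma^\circ=A^\circ=0$.

1. Compute $B^\circ$ from (5). For $t\ge0$, truncate the entries of $(e^{-B^\circ t}-I+B^\circ t)\Sigma^\circ$ at $\pm2L^3\min(t,t^2)$, and add $-A^\circ t$ to obtain $f^\circ(t)$. Set $f^\circ(-t)=f^\circ(t)^T$.
2. Put $y_{jjl}=\hat\kappa_{jjl}-\mathcal K_{jjl}(f^\circ)+\mathcal L_{jjl}(A^\circ)$ and compute
$$\sigma_{jl}^+=\hat\kappa_{jl}-\mathcal K_{jl}(f^\circ),\qquad A_{jj}^+=\frac{\max(y_{jjj},0)^{1/2}}{h_j},\qquad A_{jl}^+=\frac{h_l^2y_{llj}-h_j^2y_{jjl}}{h_j^4A_{jj}^++h_l^4A_{ll}^+}\quad(j\ne l).$$
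As they are computed, truncate these values to $[-L,L]$, $[1/L,L^2]$ and $[-L^2,L^2]$, respectively. Replace $(\Sigma^\circ,A^\circ)$ by $(\Sigma^+,A^+)$.

After $\lceil\log_2n\rceil$ rounds, let $\hat B$ be the solution of (5). A round requires $p$ linear programs and $O(p^2)$ integrals of dimension at most three.

## 3 Theoretical properties

### 3.1 Notation

We write $t_\pm=\max(\pm t,0)$, and $\|V\|_\nu=(E|V|^\nu)^{1/\nu}$ for a random variable $V$. The positive constants $c$ and $C$ may change from line to line.

The covariance functions of two genes depend on the entire network. We therefore work with a class that contains them in every dimension. For $L\ge1$, let $\mathcal C(L)$ consist of the tuples $\omega=(h_1,h_2,r_1,r_2,\rho)$ with the following properties.

- The lifetimes $h_1,h_2$ lie in $[1/L,L]$.
- Each of $r_1,r_2,\rho$ is smooth on $(-\infty,0]$ and on $[0,\infty)$, with $i$th derivative bounded in modulus by $L^{i+1}e^{-|t|/L}$ for all $i\ge0$.
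- Each $r_j$ is even and satisfies $r_j(0)-r_j(t)\ge\min(|t|,1)/L$, and $\rho\in C^1(\mathbb R)$.

The restriction of each function to either half-line extends to an entire function bounded by $Le^{L|z|}$. With independent exponential variables $T_i$ of mean $h_1$ and $U_i$ of mean $h_2$, put
$$M_\omega(k,m)=E\exp\Big\{\sum_{i<i'\le k}r_1(T_i-T_{i'})+\sum_{i<i'\le m}r_2(U_i-U_{i'})+\sum_{i\le k,\ i'\le m}\rho(U_{i'}-T_i)\Big\}.$$
For $\omega=(h_j,h_l,\rho_{jj},\rho_{ll},\rho_{jl})$, equation (4) says that $EX_j^kX_l^m=\alpha_j^k\alpha_l^mM_\omega(k,m)$.

### 3.2 Identifiability and rate of convergence

The main result needs no condition beyond the model.

**Theorem 1 (Identifiability).** *Fix any positive lifetimes $h_1,\dots,h_p$ and any library size $S_1>0$. In the model (1)–(2), the distribution of $(Y_{1j},Y_{1l})$ determines $\mu_j$, $\mu_l$, and the submatrices of $\Sigma$ and $A$ indexed by $\{j,l\}$. Consequently, the bivariate distributions of the counts determine $(\mu,B,Q)$ among all parameters with $B$ stable and $Q$ positive and diagonal.*

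If the lifetimes are known only up to a common factor, rescaling time shows that $B$ is determined up to that factor. The directions and signs of the edges are then still identified.

For uniform statements in high dimensions we use the following condition.

**Condition 1 (Boundedness condition).** For some $L\ge1$ and $0<s\le1$, all $S_i\ge s$ and
$$\max\{\max_j|\mu_j|,\ \max_j1/q_j,\ \lambda_{\max}(\Sigma),\ \|B\|_{1,\infty},\ \|\Theta\|_{1,\infty}\}\le L.$$

The condition does not restrict the shape of the graph. For example, if $Q=I$ and the absolute row and column sums of $B-I$ are at most $1/4$, then $\Sigma=2\int_0^\infty e^{-Bt}e^{-B^Tt}dt$ satisfies $\|\Sigma-I\|_{1,\infty}\le1/3$, and so $\|\Theta\|_{1,\infty}\le3/2$.

**Theorem 2 (Consistency in high dimensions).** *Assume Condition 1 and $1/L\le h_j\le L$ for all $j$. For each $\epsilon>0$ there are an order $R$, a table and a constant $C$, depending only on $(L,\epsilon)$, such that $n\ge Cs^{-R}\log p$ implies $\|\check B-B\|_\infty\le\epsilon$ with probability at least $1-p^{-2}$.*

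Taking $\epsilon<\theta/2$ and thresholding at $\theta/2$ recovers the signed directed network whenever all edges have modulus at least $\theta$. The constants in Theorem 2 come from compactness and are not explicit. For short lifetimes we obtain the rate.

**Theorem 3 (Rate of convergence and sign consistency).** *Assume Condition 1. There are $h_0\in(0,1]$ and $C$, depending only on $L$, with the following property. If $h/L\le h_j\le h\le h_0$ for all $j$ and $ns^3\ge C\log p$, then with probability at least $1-p^{-2}$,*
$$\|\hat B-B\|_\infty\le\frac C{h^2}\Big(\frac{\log p}{ns^3}\Big)^{1/2}.$$
*If also all edges have modulus at least $\theta$ and $n>4C^2\log p/(\theta^2h^4s^3)$, then on this event thresholding $\hat B$ at $\theta/2$ recovers the signed directed network.*

This sample size is necessary even if the undirected network is known.

**Theorem 4 (Lower bound).** *Let $h,s,\theta\in(0,1]$, with all $h_j=h$ and all $S_i=s$. There is a family of models satisfying Condition 1 with $L=3$ and sharing $\mu$, $\Sigma$ and $Q$, whose networks are the orientations of $\lfloor p/2\rfloor$ fixed disjoint edges of modulus $\theta$, for which the following holds. If $n\le c\log p/(\theta^2h^4s^3)$, where $c>0$ is an absolute constant, then every estimator recovers the network with probability at most $e^{-\sqrt p/12}$ for some member of the family.*

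## 4 Application to a two-gene network

For $0<\beta\le1/2$, take $\mu=0$, $Q=(1-\beta^2)I$ and
$$B=\begin{pmatrix}1-\beta^2&0\\-2\beta&1+\beta^2\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix},\qquad A=(1-\beta^2)\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix}.\tag{7}$$
Gene 1 activates gene 2. Exchanging the labels gives the opposite orientation. It preserves $\Sigma$ and transposes $A$, so it transposes $e^{-A\Theta t}\Sigma$. The two latent processes are therefore time reversals of each other. They have the same autocovariances, and their cross-covariances are $\rho_{12}(t)$ and $\rho_{12}(-t)$.

The two networks have the same PLN limit. If $h_1=h_2=h$, the difference of two ages is symmetric, so by (4) they also have exactly the same first and second moments for every $h$. Third moments separate them when $h$ is small. For the network $1\to2$, Lemma 8 below gives
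$$\kappa_{221}-\kappa_{112}=2\beta(1-\beta^2)^2h^2+O(h^3),$$
and the sign is reversed for $2\to1$. The factor $h^2$ here and the variance $O(s^{-3})$ of a third factorial moment account for the sample size in Theorems 3 and 4.

## 5 Discussion

In the model (1)–(2), the drift is unidentifiable in the PLN limit and identifiable for all positive lifetimes. Theorems 3 and 4 quantify the transition: the number of cells needed to orient the edges grows as $h^{-4}$ when the lifetime $h$ tends to zero.

The conclusions depend on the model. Regulation acts among the latent transcription rates, and the counted molecules do not feed back on those rates. Recovering $B$, as opposed to submatrices of $\Sigma$ and $A$, requires all coordinates to be measured. Direction is inferred from departures from log-normality, so other sources of skewness, such as bursting or mixed cell types, would have to be modeled before an application to data. We have not carried out numerical experiments. Unknown ratios of lifetimes, correlated noise, and the optimal rate for long lifetimes remain open.

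## 6 Appendix

### 6.1 Lemmas and proofs

**Lemma 1.** *Under Condition 1, $|\rho_{jl}^{(i)}(t)|\le L^{i+1}e^{-|t|/L^2}$ on each half-line. If also $1/L\le h_j\le L$ for all $j$, then $(h_j,h_l,\rho_{jj},\rho_{ll},\rho_{jl})\in\mathcal C(L')$ for $j\ne l$, where $L'$ depends only on $L$.*

*Proof.* For $y(t)=e^{-B^Tt}e_j$ we have $(y^T\Sigma y)'=-2y^TQy\le-2L^{-2}y^T\Sigma y$. Since $\rho_{jl}(t)=y(t)^T\Sigma e_l$, the Cauchy–Schwarz inequality gives
$$|\rho_{jl}(t)|\le(\sigma_{jj}\sigma_{ll})^{1/2}e^{-t/L^2},\qquad t\ge0.$$
Each differentiation multiplies $e^{-Bt}\Sigma$ on the left by $-B$, which gives the derivative bounds. Finally $\sigma_{jj}\ge1/\Theta_{jj}\ge1/L$, so $\rho_{jj}(0)-\rho_{jj}(t)\ge(1-e^{-|t|/L^2})/L$. ∎

#### Three lemmas on the ages

Fix $\omega,\tilde\omega\in\mathcal C(L)$ with the same lifetimes. For $0\le v\le1$, let $\omega_v=(1-v)\omega+v\tilde\omega$, with components $r_{1,v},r_{2,v},\rho_v$. Put
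$$\Delta=\tilde\rho-\rho,\qquad\bar\rho=\max(\rho,\tilde\rho),\qquad\rho^*=\sup\bar\rho\ge0,\qquad\phi_{j,v}=r_{j,v}(0)-r_{j,v}.$$
Let $\mathbb P$ be the law of $(v,t,u)\in[0,1]\times\mathbb R_+^k\times\mathbb R_+^m$ with density proportional to $e^{-H}$, where
$$H=\gamma_1\sum_it_i+\gamma_2\sum_iu_i+\sum_{i<i'}\phi_{1,v}(t_i-t_{i'})+\sum_{i<i'}\phi_{2,v}(u_i-u_{i'})+\sum_{i,i'}\{\rho^*-\rho_v(u_{i'}-t_i)\}.$$
Every term is nonnegative. Representing high moments by attracting particles is familiar from directed polymers (Kardar, 1987), and the exponential spacings in Lemma 3 are familiar from rank-based diffusions (Pal and Pitman, 2008).

In Lemmas 2, 4 and 5, $k$ is large and either $m=0$ or $m\le k\le\Lambda m$ for a fixed $\Lambda\ge1$. Constants may depend on $L,\omega,\tilde\omega,\Lambda$. A quantity is called *negligible* if it is $O(e^{-ck^{1/4}})$.

**Lemma 2.** *Let $\mathcal G$ be the event that $\{t_i\}$ and $\{u_i\}$ each have diameter at most $k^{-3/4}$. Then $\mathbb P(\mathcal G^c)$ is negligible.*

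*Proof.* If $\rho^*>0$ it is attained, and in any case $\bar\rho$ decays exponentially. Hence there are $v_0\in\{0,1\}$ and $|\tau_0|\le C\log k$ with $\rho^*-\rho_{v_0}(\tau_0)\le k^{-2}$. If $v$, the $t_i$ and the $u_i$ lie within $k^{-2}$ of $v_0$, $(\tau_0)_-$ and $(\tau_0)_+$, respectively, then $H\le Ck\log k$. Thus
$$\int e^{-H}\ge e^{-Ck\log k},\qquad\int e^{-H/2}\le e^{Ck},\tag{8}$$
and $\mathbb P(H>C_1k\log k)\le e^{-k}$ for some $C_1$.

Let $H_i$ be the sum of the terms involving $t_i$. Condition on all variables except $t_1$, and suppose that $H-H_1\le C_1k\log k$. For some $i\ne1$, the terms of $H-H_1$ involving $t_i$ sum to at most $C\log k$. Since $H_1$ is $Ck$-Lipschitz in $t_1$, we have $H_1\le C\log k$ for $t_1\in[t_i,t_i+1/k]$. Also $H_1\ge\gamma_1t_1$. The conditional probability that $H_1>y$ is therefore at most $k^Ce^{-y/2}$.

The same argument applies to every particle of either type. So, with negligible exception, all these sums are at most $y=k^{1/4}/(2L\Lambda)$. The triangle inequality gives
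$$H_i+H_{i'}\ge L^{-1}k\min(|t_i-t_{i'}|,1),$$
and the same holds for the $u_i$ with $m$ in place of $k$. This proves the claim. ∎

Let $\eta\in\mathbb R^k$ have an exchangeable density on the hyperplane $\sum\eta_i=0$. Let $g_1,\dots,g_{k-1}$ be the spacings of its order statistics. We call its law *confined* if the density multiplied by $\exp\{\sum_ii(k-i)g_i/(2L)\}$ is nonincreasing in each $g_i$.

**Lemma 3.** *If the law of $\eta$ is confined, then $E\eta_1=0$, $E\,\mathrm{diam}(\eta)\le CL(\log k)/k$, and $\|\eta_1\|_\nu\le16L\nu^2/k$ for all integers $\nu\ge1$.*

*Proof.* The mean is zero by exchangeability. Given the other spacings, $g_i$ is stochastically smaller than an exponential variable with rate $i(k-i)/(2L)$. Thus $\|g_i\|_\nu\le2L\nu/\{i(k-i)\}$, which gives the bound on the diameter.

The rank $J$ of $\eta_1$ is uniform and independent of the spacings, and
$$\eta_1=\sum_ig_i\{1(J>i)-(k-i)/k\}.$$
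The term in braces has $L^\nu$ norm at most $2\{\min(i,k-i)/k\}^{1/\nu}$. By Minkowski's inequality,
$$\|\eta_1\|_\nu\le16L\nu k^{-1-1/\nu}\sum_{i\le k}i^{1/\nu-1}\le16L\nu^2/k.\qquad∎$$

For $m>0$, let $\bar t$ and $\bar u$ be the means of the two clusters. Define
$$\tau=\bar u-\bar t,\qquad\eta_i=t_i-\bar t,\qquad\zeta_i=u_i-\bar u,\qquad x=\zeta_1-\eta_1,$$
so that $u_1-t_1=\tau+x$. With $N=km$, put
$$W_N(\tau)=\int_0^1e^{N\rho_v(\tau)}dv,\qquad F(\tau)=N\bar\rho(\tau)-m\gamma_2\tau_+-k\gamma_1\tau_-.$$
Let $\mathbb E'$ denote expectation under $\mathbb P(\cdot\mid\mathcal G)$, and let $\mathsf p$ be the density of $\tau$ under this law.

**Lemma 4.** *Suppose that $r_j=\tilde r_j$ for $j=1,2$. The following hold uniformly in $\tau$.*

*(a) $|x|\le2k^{-3/4}$ on $\mathcal G$, $\mathbb E'(x\mid\tau)=0$, and $\mathbb E'(|x|^\nu\mid\tau)^{1/\nu}\le C\nu^2/k$ for all integers $\nu\ge1$.*

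*(b) $\mathsf p(\tau)=k^{O(1)}\exp\{F(\tau)-\max F\}$.*

*(c) For $\tau\ge k^{-3/4}$, $\mathsf p(\tau)=c_{k,m}W_N(\tau)e^{-m\gamma_2\tau+O(1)}$, where $c_{k,m}$ does not depend on $\tau$.*

*Proof.* Nonnegativity of the ages is equivalent to $\bar t\ge b$, where $b=\max(-\min\eta,-\min\zeta-\tau)$. Put $\Gamma=k\gamma_1+m\gamma_2$ and integrate out $\bar t$. On $\mathcal G$, the density of $(v,\tau,\eta,\zeta)$ is proportional to
$$\exp\{N\rho_v(\tau)-m\gamma_2\tau_+-k\gamma_1\tau_-\}\ \exp\{-\Phi_1(\eta)-\Phi_2(\zeta)-\Gamma(b-\tau_-)+\mathcal E\}.\tag{9}$$
Here $\Phi_1,\Phi_2$ are the two within-cluster sums in $H$, and
$$\mathcal E=\sum_{i,i'}\rho_v(\tau+\zeta_{i'}-\eta_i)-N\rho_v(\tau).$$
Because $\rho_v'$ is Lipschitz and both clusters are centered, $|\mathcal E|\le C(m\sum\eta_i^2+k\sum\zeta_i^2)$. Also $0\le b-\tau_-\le\mathrm{diam}(\eta)+\mathrm{diam}(\zeta)$.

The derivatives of the coordinates of $\eta$ with respect to $g_i$ sum to zero, and their moduli sum to $2i(k-i)/k$. On $\mathcal G$ this gives the first of the bounds
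$$|\partial\mathcal E/\partial g_i|\le Ck^{-3/4}i(k-i),\qquad\partial\Phi_1/\partial g_i\ge(1/L-Ck^{-3/4})\,i(k-i).$$
The second holds because $i(k-i)$ pairs straddle the $i$th spacing and $-r_1'(0+)\ge1/L$. Moreover $b$ is nondecreasing in $g_i$, and the indicator of $\mathcal G$ is nonincreasing. The corresponding statements hold for $\zeta$.

Fix $(v,\tau)$. In the second factor of (9), multiply $\Gamma(b-\tau_-)$ by $a_1$ and $\mathcal E$ by $a_2$, where $a_1,a_2\in[0,1]$. Under the resulting law on $\mathcal G$, each cluster is confined given the other. Taking $a_1=a_2=1$, Lemma 3 proves (a).

Let $\mathcal J(a_1,a_2)$ be the logarithm of the normalizing integral of this law. Lemma 3 gives $|\partial_1\mathcal J|\le C\log k$ and $|\partial_2\mathcal J|\le C$. If $\tau\ge k^{-3/4}$, then $b=-\min\eta$, so $\mathcal J(1,0)$ does not depend on $(v,\tau)$. This proves (c).

The value $\mathcal J(0,0)$ never depends on $(v,\tau)$, and $W_N=k^{O(1)}e^{N\bar\rho}$. Finally, $F$ is $CN$-Lipschitz, $F(\tau)\le N\rho^*-ck|\tau|$, and $\max F\ge N\rho^*-Ck\log k$. Hence $\int e^{F-\max F}=k^{O(1)}$, and (b) follows. ∎

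#### Identifiability for a pair of genes

**Lemma 5.** *Let $\omega,\tilde\omega\in\mathcal C(L)$ have the same lifetimes, and suppose that $M_\omega(k,m)=M_{\tilde\omega}(k,m)$ for all integers $k,m\ge0$. Then $r_1=\tilde r_1$, $r_2=\tilde r_2$, $\rho(0)=\tilde\rho(0)$ and $\rho'(0)=\tilde\rho'(0)$.*

*Proof.* **Step 1: the autocovariances.** Take $m=0$. The bounds (8), applied to each model separately, give $\log M_\omega(k,0)=\binom k2r_1(0)+O(k\log k)$. So $r_1(0)=\tilde r_1(0)$. Integrating $\partial_vM_{\omega_v}(k,0)$ over $[0,1]$ now gives
$$\mathbb E(\tilde r_1-r_1)(t_1-t_2)=0.$$
If $\tilde r_1\ne r_1$, analyticity gives $(\tilde r_1-r_1)(t)\sim c_0|t|^d$ at zero, with $c_0\ne0$. The integrand then has one sign on $\mathcal G$. The conditional density of $t_1$ given the other variables is at most $Ck$, since its logarithm is $Ck$-Lipschitz. Hence $|t_1-t_2|\ge k^{-2}$ with probability tending to one. By Lemma 2 the expectation has modulus at least $ck^{-2d}$, a contradiction. Thus $r_1=\tilde r_1$, and likewise $r_2=\tilde r_2$.

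The same interpolation with $m>0$ gives $\mathbb E\Delta(u_1-t_1)=0$. Therefore
$$\mathbb E'\Delta(\tau+x)\ \text{is negligible}.\tag{10}$$
Suppose that $(\Delta(0),\Delta'(0))\ne(0,0)$. Then $\Delta$ vanishes identically on neither half-line. We derive a contradiction with (10). We may exchange the two genes, which reverses the time axis.

**Step 2: the supremum $\rho^*$ is attained.** Suppose first that $\bar\rho(0)=\rho^*$. Take $k=m$. By Lemma 4(b), $\tau\to0$ in probability, so (10) gives $\Delta(0)=0$. Both $\rho$ and $\tilde\rho$ are then maximal at zero, so $\Delta'(0)=0$, a contradiction.

Otherwise we may assume that $\bar\rho$ has a smallest positive maximizer $\tau_*$. Take $k=\Lambda m$ for a large fixed integer $\Lambda$. Then $\tau_*$ is the unique minimizer of $\gamma_2\tau_++\Lambda\gamma_1\tau_-$ on the closed set $\{\bar\rho=\rho^*\}$. By Lemma 4(b), $\tau$ lies in any fixed neighborhood of $\tau_*$ with negligible exception. Write $\Delta(\tau)\sim c_0(\tau-\tau_*)^d$ at $\tau_*$, with $c_0\ne0$ and $d\ge0$.

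If $d$ is even, Jensen's inequality and Lemma 4(a) give $\mathbb E'\{\Delta(\tau+x)/c_0\mid\tau\}\ge(\tau-\tau_*)^d/2$ near $\tau_*$. Since $\mathsf p\le k^C$, we get $\mathbb E'\Delta(\tau+x)/c_0\ge k^{-C}$, contrary to (10).

If $d$ is odd, then $\Delta(\tau_*)=0$, so both $\rho$ and $\tilde\rho$ are maximal at $\tau_*$. Hence $d\ge3$ and $\rho''(\tau_*)=\tilde\rho''(\tau_*)=-a$ for some $a\ge0$.

Suppose that $a=0$. The third derivatives at the maximum then vanish too, and
$$F(\tau_*-2k^{-1/2})\ge N\rho^*-m\gamma_2(\tau_*-2k^{-1/2})-C.$$
Since $F(\tau)\le N\rho^*-m\gamma_2\tau$, the event $\tau>\tau_*-k^{-1/2}$ is negligible. So, with negligible exception, $\tau+x\le\tau_*-k^{-1/2}/2$ and $\Delta(\tau+x)/c_0\le-ck^{-d/2}$. This contradicts (10).

Suppose that $a>0$, and put $\tau_k=\tau_*-\gamma_2/(ak)$. Near $\tau_*$,
$$F(\tau)-F(\tau_*)\le-aN(\tau-\tau_*)^2/4+m\gamma_2|\tau-\tau_*|,$$
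so the event $|\tau-\tau_k|>k^{-3/4}$ is negligible. On its complement, uniformly in $v$,
$$N\rho_v(\tau)+\mathcal E=N\rho^*-\frac a2\Big\{N(\tau-\tau_*)^2+m\sum\eta_i^2+k\sum\zeta_i^2\Big\}+O(k^{-1/4}).$$
By (9), the conditional law of $(\tau,\eta,\zeta)$ has density $1+o(1)$, uniformly, with respect to a product law with these factors:

- $\tau$ is normal with mean $\tau_k$ and variance $1/(aN)$, restricted to $|\tau-\tau_k|\le k^{-3/4}$;
- $\zeta$ is confined and has the same law as $-\zeta$;
- $\eta$ is confined.

Under the product law, $k(\tau+x-\tau_*)=V_1+V_2$ with independent summands
$$V_1=k(\tau-\tau_k+\zeta_1),\qquad V_2=-\gamma_2/a-k\eta_1.$$
The variable $V_1$ is symmetric, and $EV_1^2\ge\Lambda/(2a)$ for large $k$. By Lemma 3, $EV_2=-\gamma_2/a$, and the moments of $V_2$ have bounds independent of $\Lambda$. With $\chi=EV_1^{d-1}\ge\{\Lambda/(2a)\}^{(d-1)/2}$, the binomial theorem gives
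$$E(V_1+V_2)^d\le-\frac{d\gamma_2}a\chi+C_2\{1+\chi^{(d-3)/(d-1)}\},$$
where $C_2$ does not depend on $\Lambda$. Neither do $\tau_*$, $d$ and $a$. We may therefore fix $\Lambda$ so that the right side is at most $-1$. For this $\Lambda$, $E|V_1+V_2|^d$ stays bounded as $k\to\infty$. It follows that $k^d\mathbb E'\Delta(\tau+x)/c_0\le-1+o(1)$, contrary to (10).

**Step 3: the supremum is not attained.** Now $\rho^*=0$ and $\bar\rho<0$ everywhere, so the clusters move apart. We vary $m$ with $N=km$ fixed until their lag falls in an interval free of zeros of $\Delta$. This is an approximate form of Descartes' rule of signs for Laplace transforms.

*Choice of scale.* Let $b_+(y)$ and $b_-(y)$ be the smallest maximizers over $\tau\ge0$ of $y\bar\rho(\tau)-\gamma_2\tau$ and $y\bar\rho(-\tau)-\gamma_1\tau$, respectively. They are nondecreasing in $y$. The maximal values are at least $-C\log y$, so $b_\pm(y)\to\infty$ and $b_\pm(y)=O(\log y)$.

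For infinitely many integers $J$, the number $K=30^J$ satisfies $b_\pm(30K)\le2b_\pm(K)$ for both signs, since otherwise $b_+b_-$ would grow exponentially in $J$. Put $N=K^2$, and write $F_m$ for $F$ with $k=N/m$. After passing to a subsequence and possibly exchanging the genes, we may assume that $F_K$ is maximal on $\mathbb R$ at $T=b_+(K)$. Note that $T\to\infty$ and $T=O(\log K)$.

For $K/4\le m\le K/2$ we claim that
$$F_m(\tau)\le\max F_m-cK\,\mathrm{dist}(\tau,[T,2T]).\tag{11}$$
For $\tau\le T$, this holds because $F_m-F_K$ has slope at least $cK$ on $\mathbb R$. For $\tau\ge2T$, it holds because $F_m-F_{K/8}$ has slope at most $-cK$, while $F_{K/8}$ is maximal on $[0,\infty)$ at $b_+(8K)\le2T$. By Lemma 4(b) with $\Lambda=16$, $\tau$ lies in $I=[T/2,3T]$ with negligible exception.

*A smooth majorant of $|\Delta|$.* Extend $\Delta$ from $[0,\infty)$ to an entire function, and fix $z_0\in[0,1]$ with $\Delta(z_0)\ne0$. We use Landau's classical factorization. By Jensen's formula, $\Delta$ has $\nu\le CT$ zeros $z_1,\dots,z_\nu$ in $|z-z_0|\le20T$, counted with multiplicity. Write $\Delta(z)=G(z)\prod_i(z-z_i)$.

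On the circle $|z-z_0|=40T$ we have $|z-z_i|\ge|z_0-z_i|$. Hence $|G(z)/G(z_0)|\le e^{CT}$ on and inside this circle. The Borel–Carathéodory inequality gives $|\log\{G(z)/G(z_0)\}|\le CT$ for $|z-z_0|\le10T$. By Cauchy's estimates, the first two derivatives of $\log G$ are bounded for $|z-z_0|\le5T$.

Put $w=\exp(T^{3/4})/K$, which tends to zero, and define
$$\Delta^\#(\tau)=|G(\tau)|\prod_i(|\tau-z_i|^2+w^2)^{1/2},\qquad\psi=\log W_N+\log\Delta^\#.$$
On $I$ we have
$$\log\Delta^\#=O(\log^2K),\qquad\psi=N\bar\rho+O(\log^2K),\qquad\psi''\ge-CT/w^2.\tag{12}$$
The first two bounds use $\log|G(z_0)|=O(T\log T)$. For the third, the logarithm of each factor in the product has second derivative at least $-w^{-2}$, and
$$(\log W_N)''\ge N\min_v\rho_v''\ge-CK^2e^{-T/(2L)}\ge-w^{-2}.$$

Let $D=e^{C|x|}(1+|x|/w)^\nu\ge1$. By Lemma 4(a),
$$\mathbb E'(D\mid\tau)\le\{1+o(1)\}\{1+C\nu^2/(Kw)\}^\nu=1+o(1).$$
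For $\tau\in I$, the factorization gives $|\Delta(\tau+x)|\le D\Delta^\#(\tau)$. If also $|\tau-z_i|\ge Tw$ for all $i$, it gives $|\Delta(\tau+x)/\Delta(\tau)-1|\le D-1$ and $|\Delta(\tau)|=\{1+o(1)\}\Delta^\#(\tau)$. Thus, uniformly,
$$\begin{aligned}|\mathbb E'\{\Delta(\tau+x)\mid\tau\}|&\le2\Delta^\#(\tau)&&\text{for }\tau\in I,\\ \mathbb E'\{\Delta(\tau+x)\mid\tau\}&=\{1+o(1)\}\,\mathrm{sgn}\{\Delta(\tau)\}\,\Delta^\#(\tau)&&\text{if also }\min_i|\tau-z_i|\ge Tw.\end{aligned}\tag{13}$$

*Choice of the orders.* For integers $0\le i,i'\le T^{2/3}$, divide $K3^i5^{i'}$ by the power of two that places it in $(K/4,K/2]$. All exponents involved are $O(T^{2/3})=o(J)$, so the result is a divisor of $N$. We obtain at least $T^{4/3}$ divisors $m_1<m_2<\cdots$, all multiples of a common integer of size $Ke^{-O(T^{2/3})}$. Hence
$$\gamma_2(m_{i+1}-m_i)\ge\delta:=Ke^{-CT^{2/3}},\qquad\delta w\ge\exp(T^{3/4}/2).$$
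The function $\psi$ is the same for all these orders.

Let $\tau_i$ maximize $\psi_i(\tau)=\psi(\tau)-\gamma_2m_i\tau$ on $I$. These points are nonincreasing in $i$. By (11) and (12) they are interior, so $\psi'(\tau_i)=\gamma_2m_i$. The last bound in (12) gives
$$\tau_i-\tau_{i+1}\ge\delta w^2/(CT)\ge Tw.$$
A real number belongs to at most five of the intervals $[\tau_{i+2},\tau_{i-2}]$. Since $\nu\le CT$, one of these intervals contains the real part of none of $z_1,\dots,z_\nu$. Fix its index $i$, and take $m=m_i$ and $k=N/m_i$.

On $I'=[\tau_{i+1},\tau_{i-1}]$, the sign of $\Delta$ is constant and the second line of (13) applies. By the maximality of $\tau_{i-1}$ and $\tau_{i+1}$, we have $\psi_i(\tau)\le\psi_i(\tau_i)-\delta\,\mathrm{dist}(\tau,I')$ on $I$. Together with the bound on $\psi''$, this yields
$$\int_{I\setminus I'}e^{\psi_i}\le\frac2\delta e^{\psi_i(\tau_i)},\qquad\int_{I'}e^{\psi_i}\ge\frac{cw}{\sqrt T}e^{\psi_i(\tau_i)}.$$
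The ratio of the first integral to the second tends to zero. By Lemma 4(c), $\mathsf p\Delta^\#$ is proportional to $e^{\psi_i+O(1)}$ on $I$. Therefore (13) and (12) give
$$|\mathbb E'\{\Delta(\tau+x);\tau\in I\}|\ge\tfrac12\mathbb E'\{\Delta^\#(\tau);\tau\in I\}\ge e^{-C\log^2K}.$$
The event $\tau\notin I$ is negligible, so this contradicts (10). ∎

#### Lemmas for estimation

**Lemma 6.** *Assume Condition 1 and fix $R$. There are $C_0$ and $C$, depending only on $(L,R)$, such that the following holds when $ns^R\ge C\log p$ and $\lceil C_0\log p\rceil$ blocks are used. With probability at least $1-p^{-2}$, all moments $EX_j^kX_l^m$ with $k+m\le R$ are estimated with relative error at most $\min[1/2,\ C\{\log p/(ns^R)\}^{1/2}]$.*

*Proof.* By (4), all moments of order at most $2R$ lie in $[c,C]$. For $Y\sim\mathrm{Poisson}(\lambda)$ we have $E(Y)_k^2=\sum_{i=0}^k\binom ki^2i!\,\lambda^{2k-i}$. So each unbiased statistic in Section 2.2 has variance at most $Cs^{-R}$. By Chebyshev's inequality, a block mean has error $O[\{\log p/(ns^R)\}^{1/2}]$ with probability at least $3/4$. Apply Hoeffding's inequality to the number of such blocks, and take a union bound over at most $(R+1)^2p^2$ moments. ∎

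**Lemma 7.** *Assume Condition 1, and let $d=\|\Sigma^\circ-\Sigma\|_\infty+\|A^\circ-A\|_\infty$. A solution of (5) satisfies $\|(B^\circ-B)\Sigma\|_\infty\le2Ld$ and $\|B^\circ-B\|_\infty\le2L^2d$.*

*Proof.* The matrix $B$ is feasible, so $\|B^\circ\Sigma^\circ-A^\circ\|_\infty\le Ld$. The first bound follows from
$$(B^\circ-B)\Sigma=B^\circ(\Sigma-\Sigma^\circ)+(B^\circ\Sigma^\circ-A^\circ)+(A^\circ-A).$$
Multiplying on the right by $\Theta$ gives the second. ∎

**Lemma 8.** *Assume Condition 1 and $h_j\le h\le h_0$ for all $j$, with $h_0$ sufficiently small in terms of $L$. Then $\kappa_{jjl}=\mathcal L_{jjl}(A)+O(h^3)$. For any iterate $(\Sigma^\circ,A^\circ)$, with $d$ as in Lemma 7,*
$$|\mathcal K_{jl}(f^\circ)-\mathcal K_{jl}(f)|\le Chd,\qquad|\mathcal K_{jjl}(f^\circ)-\mathcal L_{jjl}(A^\circ)-\mathcal K_{jjl}(f)+\mathcal L_{jjl}(A)|\le Ch^3d.$$
*The constants depend only on $L$.*

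*Proof.* We have $B^i\Sigma=\Sigma(\Theta A)^i$, and $\Theta A=2\Theta Q-B^T$ has absolute column sums at most $3L^3$. By Lemma 7, the entries of
$$(B^\circ)^i\Sigma^\circ-B^i\Sigma=(B^\circ)^i(\Sigma^\circ-\Sigma)+\sum_{a=0}^{i-1}(B^\circ)^a(B^\circ-B)\Sigma(\Theta A)^{i-1-a}$$
have modulus at most $C^id$. By Lemma 1, the entries of $f(t)+At$ lie within the truncation levels. Summing the exponential series therefore gives
$$\|f^\circ(t)+A^\circ t-f(t)-At\|_\infty\le Cdt^2e^{Ct},\qquad t\ge0.$$

Let $V$ be one of the $V_{ab}$ or their sum, and let $\bar V$ be its part that is linear in $A$. Define $V^\circ$ and $\bar V^\circ$ from $f^\circ$ in the same way. With $T=T_1+T_2+T_3$,
$$|V|+|\bar V|\le CT,\qquad|V-\bar V|\le CT^2,$$
and the same bounds hold for $V^\circ$ and $\bar V^\circ$. Also
$$|\bar V^\circ-\bar V|\le CdT,\qquad|(V^\circ-\bar V^\circ)-(V-\bar V)|\le CdT^2e^{CT}.$$
For small $h_0$ we have $ET^ie^{CT}=O(h^i)$ for each fixed $i$. In particular $\|V^\circ-V\|_2\le Chd$, which gives the bound for $\mathcal K_{jl}$.

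The derivative of $\log Ee^V-EV-\frac12\mathrm{Var}\,V$ in a direction $D$ is
$$E[D\{e^V/Ee^V-1-(V-EV)\}].$$
This is $O(h^2\|D\|_2)$ whenever $|V|\le CT$. Moreover, $\mathrm{Var}\,V-\mathrm{Var}\,\bar V=\mathrm{Cov}(V-\bar V,V+\bar V)$. It follows that
$$\log Ee^V-EV-\tfrac12\mathrm{Var}\,\bar V$$
is $O(h^3)$, and changes by $O(h^3d)$ when $f$ is replaced by $f^\circ$.

In $\mathcal K_{jjl}$ the means cancel, and the variances leave the sum of the three covariances among $\bar V_{12},\bar V_{13},\bar V_{23}$. It remains to check that this sum is (6). For $j\ne l$,
$$\bar V_{12}=-A_{jj}|T_1-T_2|,\qquad\bar V_{a3}=-A_{jl}(T_3-T_a).$$
The sum is $h_l^2A_{jl}^2-A_{jj}A_{jl}\mathrm{Cov}(|T_1-T_2|,T_1+T_2)$. The last covariance is $h_j^2$, because $|T_1-T_2|$ is exponential with mean $h_j$ and independent of $\min(T_1,T_2)$.

For $j=l$, the sum of the three distances is twice the range of the ages and has variance $5h_j^2$. Each distance has variance $h_j^2$, so the required sum is $h_j^2A_{jj}^2$. Both computations apply to $A^\circ$, whose off-diagonal part is antisymmetric. ∎

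**Lemma 9.** *Let $P_0$ and $P_1$ be the count distributions for (7) and its opposite orientation, with both lifetimes $h\le1$ and library size $s\le1$. For an absolute constant $C$,*
$$\sum_y\{P_0(y)^{1/2}-P_1(y)^{1/2}\}^2\le C\beta^2h^4s^3.$$

*Proof.* Interpolate linearly between the two covariance functions, and let $P_v$ be the count distribution of the resulting stationary Gaussian process. Only the cross-covariance changes. Its derivative in $v$ is the odd function $\Delta(t)=\rho_{12}(-t)-\rho_{12}(t)$. From (7), $|\Delta(t)|\le C\beta|t|$, and all the covariance functions are bounded and Lipschitz with absolute constants.

Let $\lambda$ be the exponential law with mean $h$. Put $\xi_j=\log X_j$, and define the probability measures $\lambda_j(dt)=e^{Z_j(-t)}\lambda(dt)/X_j$. Let $\pi_y(\xi)$ be the conditional probability of the counts $y$. Gaussian interpolation gives
$$\partial_vP_v(y)=E\{U\,\partial_1\partial_2\pi_y(\xi)\},\qquad U=\iint\Delta(u-t)\lambda_1(dt)\lambda_2(du).$$
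This formula and the integration by parts below follow by approximating $\lambda$ with finitely supported measures, since $\pi_y$ has bounded derivatives.

Put $D_j(t)=Z_j(-t)-Z_j(0)$, which is Gaussian with variance at most $C\min(t,1)$. Then
$$U=\frac{\iint\Delta(u-t)e^{D_1(t)+D_2(u)}\lambda(dt)\lambda(du)}{\int e^{D_1}d\lambda\int e^{D_2}d\lambda}.$$
Expand the exponential in the numerator. The constant term vanishes because $\Delta$ is odd. The linear term is the centered Gaussian variable
$$G=\iint\Delta(u-t)\{D_1(t)+D_2(u)\}\lambda(dt)\lambda(du).$$
In every fixed $L^\nu$, $G=O(\beta h^{3/2})$ and the remainder is $O(\beta h^2)$. The reciprocal of the denominator is $1+O(h^{1/2})$, its moments being bounded by Jensen's inequality. Hence $\|U-G\|_\nu\le C_\nu\beta h^2$.

Since the covariances are Lipschitz, $|\mathrm{Cov}\{G,Z_j(-t)\}|\le C\beta h^2$ for all $t$. Gaussian integration by parts gives
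$$E(G\,\partial_1\partial_2\pi_y)=\sum_{j=1}^2E\Big[\partial_j\partial_1\partial_2\pi_y\int\mathrm{Cov}\{G,Z_j(-t)\}\lambda_j(dt)\Big].$$
Write $|y|=y_1+y_2$. Using $\partial_j\pi_y=(y_j-sX_j)\pi_y$, we conclude that
$$|\partial_vP_v(y)|\le\beta h^2(1+|y|)^3E(\Xi\pi_y),\tag{14}$$
where $\Xi\ge0$ does not depend on $y$ and each of its moments is bounded by an absolute constant.

The Poisson factorial moments give $\sum_{|y|\ge3}(1+|y|)^6\pi_y\le Cs^3(1+X_1+X_2)^6$. By (14) and the Cauchy–Schwarz inequality,
$$\sum_{|y|\ge3}\frac{\{\partial_vP_v(y)\}^2}{P_v(y)}\le C\beta^2h^4s^3,\qquad\sum_{|y|\ge3}|y|^2|P_1(y)-P_0(y)|\le C\beta h^2s^3.$$
Integrating the first bound in $v$ controls the terms of the lemma with $|y|\ge3$.

On the six points with $|y|\le2$, the indicator of any one point agrees with a polynomial of degree at most two. By Section 4, this polynomial has the same mean under $P_0$ and $P_1$. The second bound therefore gives $|P_1(y)-P_0(y)|\le C\beta h^2s^3$ at these points. Since $P_0(y)\ge cs^2$ there, they contribute at most $C\beta^2h^4s^4$. ∎

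### 6.2 Proofs of theorems

#### Proof of Theorem 1

Take two parameter values giving the same distribution of $(Y_{1j},Y_{1l})$. Both satisfy the assumptions of Lemma 1 for some finite $L$. Their factorial moments agree, so they have the same $\alpha_j$, $\alpha_l$ and $M_\omega(k,m)$ for all $k,m$. By Lemma 5 and (3), the submatrices of $\Sigma$ and $A$ indexed by $\{j,l\}$ agree. Finally,
$$\mu_j=\log\alpha_j-\sigma_{jj}/2,\qquad B=A\Sigma^{-1},\qquad Q=(A+A^T)/2.\qquad∎$$

#### Proof of Theorem 2

By the Arzelà–Ascoli theorem, $\mathcal C(L')$ is compact under convergence of the lifetimes and locally uniform convergence of all derivatives on each closed half-line. The maps
$$\mathbf M_R(\omega)=\big(h_1,h_2,\{M_\omega(k,m)\}_{k+m\le R}\big),\qquad\Psi(\omega)=\big(r_1(0),-r_1'(0+),\rho(0),-\rho'(0)\big)$$
are continuous. There is an $R$ such that
$$\|\mathbf M_R(\omega)-\mathbf M_R(\tilde\omega)\|_\infty\le1/R\quad\Longrightarrow\quad\|\Psi(\omega)-\Psi(\tilde\omega)\|_\infty\le\epsilon/(4L^2).$$
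Otherwise a convergent subsequence of counterexamples with $R\to\infty$ would contradict Lemma 5.

As the table, take a finite subset of $\mathcal C(L')$ whose image under $\mathbf M_R$ is $1/(4R)$-dense in the image of $\mathcal C(L')$. For each ordered pair $j\ne l$, select the entry nearest to the estimated vector $\mathbf M_R$. Use its value of $\Psi$ to estimate $(\sigma_{jj},A_{jj},\sigma_{jl},A_{jl})$, taking the diagonal entries from any one $l$.

By Lemma 6, if $n\ge Cs^{-R}\log p$, then with probability at least $1-p^{-2}$ every estimated vector is within $1/(4R)$ of the truth. By Lemma 1 and the choice of the table, the vector of every selected entry is then within $3/(4R)$ of the truth. Thus $d\le\epsilon/(2L^2)$ in Lemma 7, and $\|\check B-B\|_\infty\le\epsilon$. ∎

#### Proof of Theorem 3

By Lemma 6 with $R=3$, with probability at least $1-p^{-2}$ all the $\hat\kappa$ have error at most $\delta=C\{\log p/(ns^3)\}^{1/2}$. Work on this event. Let $d$ and $d^+$ be the errors, in the sense of Lemma 7, before and after a round. Lemma 8 gives
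$$|\sigma_{jl}^+-\sigma_{jl}|\le\delta+Chd,\qquad|y_{jjl}-\mathcal L_{jjl}(A)|\le\delta+Ch^3d.$$
By (6) and antisymmetry, for $j\ne l$,
$$h_l^2\mathcal L_{llj}(A)-h_j^2\mathcal L_{jjl}(A)=(h_j^4A_{jj}+h_l^4A_{ll})A_{jl}.$$
So the update returns $A$ when $y=\mathcal L(A)$. The true entries lie in the truncation intervals, and $A_{jj}\ge1/L$ and $h_j\ge h/L$. Hence
$$d^+\le C\delta/h^2+Chd.$$
Choose $h_0$ so that $Ch_0\le1/2$. After $\lceil\log_2n\rceil$ rounds, $d\le C\delta/h^2+C/n$. Lemma 7 gives the rate. Under the additional assumption on $n$, the error is less than $\theta/2$, which gives sign consistency. ∎

#### Proof of Theorem 4

Take $\lfloor p/2\rfloor$ independent copies of (7) with $\beta=\theta/2$, and give each an independent uniform orientation. If $p$ is odd, add an isolated gene with $\mu_j=0$ and $B_{jj}=q_j=1$. Condition 1 holds with $L=3$, and $\mu$, $\Sigma$ and $Q$ do not depend on the orientations.

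Let $a=\sum_y\{P_0(y)P_1(y)\}^{1/2}$. The term $y=0$ bounds $a$ below by an absolute constant, so Lemma 9 gives $a\ge\exp(-C\theta^2h^4s^3)$. By Le Cam's inequality, the Bayes error for one orientation from $n$ cells is at least $a^{2n}/4$. This is at least $p^{-1/2}/4$ if $n\le c\log p/(\theta^2h^4s^3)$ with $c$ small.

The prior and the likelihood factor over the pairs. The Bayes probability of finding all orientations is therefore at most
$$(1-p^{-1/2}/4)^{\lfloor p/2\rfloor}\le e^{-\sqrt p/12}.$$
For any estimator, some member of the family has success probability no larger than the average. ∎

## References

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76, 643–653.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106, 594–607.

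Chiquet, J., Robin, S. and Mariadassou, M. (2019). Variational inference for sparse network reconstruction from count data. *International Conference on Machine Learning*.

Dattani, J. and Barahona, M. (2017). Stochastic models of gene transcription with upstream drives: exact solution and sample path characterization. *Journal of the Royal Society Interface* 14, 20160833.

Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*. arXiv:2209.03835.

Joly-Smith, E., Wang, Z. J. and Hilfinger, A. (2021). Inferring gene regulation dynamics from static snapshots of gene expression variability. arXiv:2109.00392.

Kardar, M. (1987). Replica Bethe ansatz studies of two-dimensional interfaces with quenched random impurities. *Nuclear Physics B* 290, 582–602.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19, 1145–1190.

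Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scandinavian Journal of Statistics* 25, 451–482.

Pal, S. and Pitman, J. (2008). One-dimensional Brownian particle systems with rank-dependent drifts. *Annals of Applied Probability* 18, 2179–2207.

Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

Salehkaleybar, S. (2026). One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

Schwank, R. and Drton, M. (2026). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

Shahrezaei, V., Ollivier, J. F. and Swain, P. S. (2008). Colored extrinsic fluctuations and stochastic gene expression. *Molecular Systems Biology* 4, 196.

Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. *Conference on Uncertainty in Artificial Intelligence*.

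Weinreb, C., Wolock, S., Tusi, B. K., Socolovsky, M. and Klein, A. M. (2018). Fundamental limits on dynamic inference from single-cell snapshots. *Proceedings of the National Academy of Sciences* 115, E2467–E2476.

Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on the Poisson log-normal model. arXiv:2111.04037.

Xiao, F., Tang, J., Fang, H. and Xi, R. (2022). Estimating graphical models for count data with applications to single-cell gene network. *Advances in Neural Information Processing Systems* 35.
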